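# The Relaxation Gap of Self-Dictionary Mixed-Norm Optimization on Arbitrary Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Self-dictionary sparse optimization seeks a few columns of a data matrix whose convex hull is within a tolerance $\lambda$ of every column. The column count is commonly replaced by an $l_\infty/l_p$ mixed (quasi-)norm, $0<p\le1$, and existing robustness guarantees for this surrogate assume a planted factorization. We ask what a surrogate value of $N$ implies when nothing is assumed about the data. At tolerance $\lambda$, it gives no bound on the number of columns needed. At tolerance $h\lambda$ with $h$ fixed, the worst-case number is of order $N^{1+p}(\log N)^p$ for $1<h\le2$ and of order $N^{1+p}$ for $h>2$. As $h$ grows, it falls as $N^{1+p}/h$ until it is nearly linear in $N$. These orders are tight and do not involve the dimension, the number of data points, or the diameter of the data. They are attained by sampling columns according to the row norms of the solution.**

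***Index Terms*—Convex hull approximation, matrix factorization, randomized rounding, relaxation gap, self-dictionary sparse optimization.**

## I. Introduction

Hyperspectral unmixing, video summarization and separable nonnegative matrix factorization share a selection problem. Given $\mathbf X=[\mathbf x_1,\ldots,\mathbf x_L]\in\mathbb R^{M\times L}$, one wants a small index set $T$ such that

$$\mathbf x_j\approx\mathbf X_T\mathbf s_j,\qquad \mathbf s_j\ge\mathbf 0,\quad \mathbf 1^T\mathbf s_j=1,\quad j=1,\ldots,L, \tag{1}$$

where $\mathbf X_T$ collects the columns indexed by $T$. The *self-dictionary multiple measurement vectors* (SD-MMV) approach writes (1) as $\mathbf X\approx\mathbf X\mathbf C$ and asks that $\mathbf C$ have few nonzero rows [1]–[3]. The row count is then often replaced by a mixed norm.

Esser *et al.* [1] showed that the $l_\infty/l_1$ norm is an exact surrogate for distinct noiseless data. Fu and Ma [4] added a tolerance on each column, allowed the nonconvex $l_\infty/l_p$ quasi-norm, and proved recovery bounds that improve as $p$ decreases. Related convex models are analyzed in [5]–[8], and other nonconvex penalties are proposed in [9]. The robustness results in [4]–[8] assume that the data lie near a planted polytope whose vertices are well separated relative to the noise. The surrogate, however, is defined for every matrix. This raises a question: *if its value is small, must a few columns represent the data, and how does the answer depend on $p$?*

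A positive answer is not evident. A solution may average many distant columns, and sparsifying an average normally has a cost that grows with the dimension or the diameter. The closest model-free results that we know show such costs. For data of radius $\Delta$ that $n$ columns represent within $\lambda$, Blum, Har-Peled and Raichel [10] obtain

- $O(Mn\log n)$ columns at tolerance $\lambda$, by rounding a fractional hitting set;
- $O(n(\Delta/(\delta\lambda))^2\log L)$ columns at tolerance $(1+\delta)\lambda$;
- $O(n(\Delta/\lambda)^{2/3})$ columns at tolerance $O(\lambda^{1/3}\Delta^{2/3})$.

A conic version of the last result appears in [11].

In this letter, we bound the number of columns in terms of the surrogate value alone, and we give matching examples for every $p\in(0,1]$. The exponent $1+p$ that emerges measures the benefit of nonconvexity without any data model. The main observation is that the dictionary must also represent itself, which forces the data to be nearly low dimensional. We combine this with $\varepsilon$-net techniques [12], [13].

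## II. SD-MMV and Its Relaxation Gap

Let $\mathbf X$ be arbitrary and $\lambda>0$. Following [4], we use the feasible set

$$\mathcal C(\lambda)=\{\mathbf C\ge\mathbf 0:\ \mathbf 1^T\mathbf C=\mathbf 1^T,\ \|\mathbf x_j-\mathbf X\mathbf c_j\|_2\le\lambda\ \ \forall j\}. \tag{2}$$

Here $\mathbf c_j$, $\mathbf c^\ell$ and $c_{\ell,j}$ denote a column, a row and an entry of $\mathbf C\in\mathbb R^{L\times L}$. The SD-MMV problem and its surrogate have the optimal values

$$N_0(\lambda)=\min_{\mathbf C\in\mathcal C(\lambda)}\|\mathbf C\|_{\rm row-0},\qquad N_p(\lambda)=\min_{\mathbf C\in\mathcal C(\lambda)}\|\mathbf C\|_{\infty,p}^p,$$

where $\|\mathbf C\|_{\rm row-0}$ is the number of nonzero rows and $\|\mathbf C\|_{\infty,p}^p=\sum_\ell\|\mathbf c^\ell\|_\infty^p$. Call $T$ an *$r$-cover* if every column is within distance $r$ of ${\rm conv}(\mathbf X_T)$. Then $N_0(r)$ is the least size of an $r$-cover.

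Since the entries of $\mathbf C$ lie in $[0,1]$, we have $1\le N_1(\lambda)\le N_p(\lambda)\le N_0(\lambda)$ for $0<p\le1$. We study the reverse inequality when the tolerance is enlarged by a factor $h\ge1$. Define

$$G_p(N,h)=\sup\{N_0(h\lambda):\ N_p(\lambda)\le N\},$$

where the supremum runs over all $M$, $L$, $\mathbf X$ and $\lambda>0$.

For $\boldsymbol\nu\in\mathbb R_+^L$, a *$\boldsymbol\nu$-sample* is a random set that contains each index $\ell$ independently with probability $1-e^{-\nu_\ell}$. Taking a union of independent samples adds their vectors $\boldsymbol\nu$. For $\boldsymbol\mu\in\mathbb R_+^L$, we write $\boldsymbol\mu\{\mathbf g\le t\}=\sum_{\ell:g_\ell\le t}\mu_\ell$. Constants in $O$, $\Omega$ and $\Theta$ are absolute unless a subscript shows a dependence. In particular, they never depend on $p$.

## III. Main Results

Our first result determines the gap.

**Theorem 1:** *Let $0<p\le1$ and $N\ge20$. Then*

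$$G_p(N,h)=\begin{cases}\infty,&h=1,\\ \Theta_h\big(N^{1+p}(\log N)^p\big),&1<h\le2,\\ \Theta_h\big(N^{1+p}\big),&h>2.\end{cases}$$

*Moreover, for all $h\ge3$,*

$$\Omega\Big(\frac{N^{1+p}}h+N\Big)\le G_p(N,h)\le O\Big(\frac{N^{1+p}}h+N(\log N)^p\Big). \tag{3}$$

*In particular, $G_p(N,h)=\Theta(N^{1+p}/h)$ for $3\le h\le(N/\log N)^p$.*

Thus, at a fixed $h>2$, the surrogate can understate the number of columns by a factor of order $N^p$, and by no more. The convex surrogate can lose a full square. At any fixed $h>1$, the loss stays bounded as $N$ grows if and only if $p=O(1/\log N)$.

The upper bounds come from a rounding rule that applies to every feasible point. This matters for $p<1$, where an algorithm may not find a global optimum.

**Theorem 2:** *Let $\mathbf C\in\mathcal C(\lambda)$, $y_\ell=\|\mathbf c^\ell\|_\infty$ and $k=\sum_\ell y_\ell$. There are constants $B_h$, depending only on $h$, and an absolute constant $B$, such that a $\boldsymbol\nu$-sample is an $h\lambda$-cover with probability at least $3/4$ in each of these cases:*

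*(i) $h>1$ and $\nu_\ell=B_hk\log(2k)\,y_\ell$;*

*(ii) $h>2$ and $\nu_\ell=B_hk\,y_\ell$;*

*(iii) $h\ge30$ and $\nu_\ell=B\log(2k)\,y_\ell+(B/h)\min\{1,ky_\ell\}$.*

*If the Euclidean norm is replaced by an arbitrary norm, in (2) and in the definition of a cover, then the samples in (ii) and (iii) are $(h+2)\lambda$-covers with probability at least $3/4$.*

The last statement includes the $l_1$ residual used in [5], [6].

Theorem 2 also gives a dimension-free sampling theorem. A *cap of width $\lambda$* is a set $\{\ell:\mathbf f^T\mathbf x_\ell\ge\max_j\mathbf f^T\mathbf x_j-\lambda\}$ with $\|\mathbf f\|_2=1$.

**Corollary 1:** *Suppose that a probability vector $\boldsymbol\pi$ gives mass at least $\varepsilon$ to every cap of width $\lambda$, and let $h>2$. Then a $B_h\varepsilon^{-2}\boldsymbol\pi$-sample, whose expected size is at most $B_h\varepsilon^{-2}$, is an $h\lambda$-cover with probability at least $3/4$. The order $\varepsilon^{-2}$ cannot be improved by any selection rule.*

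For comparison, the $\varepsilon$-net theorem [13], as used in [10], takes $O(M\varepsilon^{-1}\log\varepsilon^{-1})$ samples to produce a $\lambda$-cover. Enlarging the tolerance removes $M$ entirely.

Finally, the column-wise constraint in (2) is essential. The popular Frobenius-norm fit, also analyzed in [4], admits no such bound.

**Proposition 1:** *For every $p\in(0,1]$, $h\ge1$ and integer $n\ge1$, there are $\mathbf X$ and a column-stochastic $\mathbf C$ with $\|\mathbf C\|_{\infty,p}^p\le2$ such that every $\mathbf C'$ with $\|\mathbf X-\mathbf X\mathbf C'\|_F\le h\|\mathbf X-\mathbf X\mathbf C\|_F$ has at least $n$ nonzero rows.*

## IV. Proof of the Theorems

### A. Proof of Theorem 1

Step 1 deduces the upper bounds from Theorem 2, which is proved independently in Section IV-B. Steps 2–4 give the lower bounds.

*Step 1) Upper bounds:* Take $\mathbf C\in\mathcal C(\lambda)$ with $\sum_\ell y_\ell^p\le N$, so that $k\le N$. We use $1-e^{-a-b}\le\min\{1,a\}+b$ and $\min\{1,a\}\le a^p$ for $a,b\ge0$. The three samples in Theorem 2 then have expected sizes at most

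$$(B_hk\log(2k))^pN,\qquad (B_hk)^pN,\qquad (B\log(2k))^pN+Bk^pN/h.$$

By Markov's inequality, each sample is a cover of at most twice this size with probability at least $1/4$. This gives all the upper bounds. For (3) with $3\le h<30$, use case (ii) with $h=3$.

*Step 2) The case $h=1$:* Let $L\ge2$ and $\eta=L^{-1/p}$. Replacing $\mathbf C$ by $(1-\eta)\mathbf C+\eta\mathbf I$ multiplies every residual by $1-\eta$ and adds at most $L\eta^p=1$ to the objective. Hence

$$N_p(1-\eta)\le N_p(1)+1. \tag{4}$$

For $\mathbf X=[\mathbf 0,\mathbf e_1,\ldots,\mathbf e_n]$ we have $N_p(1)=1$, so $N_p(1-\eta)\le2$. Each unit vector $\mathbf e_i$ is at distance one from the hull of the other columns, so $N_0(1-\eta)\ge n$. As $n$ is arbitrary, $G_p(N,1)=\infty$.

*Step 3) The lower bound in (3):* We prove it for all $h\ge1$, which also settles the case $h>2$. Put $n=\lfloor N/3\rfloor$, $a=\lceil n^p\rceil$, $R=2n$, and $\mathbf v_s=2n^{3/2}(\mathbf e_s-\mathbf 1/n)\in\mathbb R^n$. In $\mathbb R^a\times\mathbb R^n\times\mathbb R$, take the columns

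$$\mathbf x_{i,s}=(R\mathbf e_i,\mathbf v_s,1),\qquad \mathbf z_s=R^2(\mathbf 0,\mathbf v_s,1),\qquad 1\le i\le a,\ 1\le s\le n.$$

The $i$th cluster $\{\mathbf x_{i,s}\}_s$ has mean $\mathbf m_i=(R\mathbf e_i,\mathbf 0,1)$, and

$$\|\mathbf x_{i,s}-(1-R^{-2})\mathbf m_i-R^{-2}\mathbf z_s\|_2^2=R^{-2}+(1-R^{-2})^2\le1.$$

Use these representations, and let each $\mathbf z_s$ represent itself. The cluster rows have norms at most $1/n$, so $N_p(1)\le n+an^{1-p}\le N$.

Suppose that $h<n$, and let $T$ be an $h$-cover. Fix $i$, let $S$ be the set of $s$ for which $\mathbf x_{i,s}$ is selected, and suppose that $t=|S|<n$. Consider the affine function

$$\phi(\boldsymbol\xi,\boldsymbol\zeta,\tau)=1-\frac{\xi_i}R+\frac{t\tau}n+\frac1{2n^{3/2}}\sum_{s\in S}\zeta_s .$$

We have $\phi(\mathbf x_{i',s})=1_{\{i'\ne i\}}+1_{\{s\in S\}}$ and $\phi(\mathbf z_s)\ge1$. So $\phi\ge1$ on ${\rm conv}(\mathbf X_T)$, while $\phi$ vanishes at an unselected column. Since $\|\nabla\phi\|_2\le(t+1)/n$, we get $t+1\ge n/h>1$, and hence $t\ge n/(2h)$. The last inequality also holds if $t=n$. Summing over $i$ gives $|T|\ge n^{1+p}/(2h)$.

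The columns $2h\mathbf e_1,\ldots,2h\mathbf e_{\lfloor N\rfloor}$ show that $G_p(N,h)\ge\lfloor N\rfloor$. This supplies the linear term in (3). It also handles $h\ge n$, where $N^{1+p}/h=O(N)$.

*Step 4) The case $1<h\le2$:* Since $G_p$ is nonincreasing in $h$, it suffices to treat $h=2$. We use a binary variant of the set system of Pach and Tardos [14], together with their passage from boxes to halfspaces. As in [15], we repeat it in several blocks of coordinates. The additional task is to make the resulting points represent themselves.

Fix integers $n,d\ge1$. An *atom* is a triple $(b,i,z)$ with $1\le b\le n$, $1\le i\le d$ and $z\in\{0,1\}^d$. A *route* consists of two strings $u^b,v^b\in\{0,1\}^d$ for each block $b$. It *contains* $(b,i,z)$ if $z$ agrees with $u^b$ in positions $1,\ldots,i$ and with $v^b$ in positions $i,\ldots,d$. A route is *rich* if it contains at least $nd/2$ atoms.

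*Claim: For any set $S$ of at most $nd2^d/4$ atoms, some rich route contains no atom of $S$.*

In each block, start from a uniformly random string $z=v^b$. For $i=1,\ldots,d$, flip bit $i$ of $z$ if $(b,i,z)$ or $(b,i,z\oplus e_i)$ belongs to $S$. Let $u^b$ be the final string. The resulting route contains exactly the atoms $(b,i,z)$ visited at steps without a flip, and none of these is in $S$. Every step is a bijection of $\{0,1\}^d$, so $z$ stays uniform. The expected total number of flips is therefore at most $2|S|/2^d\le nd/2$, which proves the claim.

We next encode containment by coordinatewise order. Number the strings $u^b$ from $1$ to $2^d$ lexicographically from the left, and the strings $v^b$ lexicographically from the right. Containing a given atom then means $u^b\in[l,r]$ and $v^b\in[l',r']$ for two integer intervals. Put $D=2^d+1$ and assign labels $\boldsymbol\sigma\in\{0,\ldots,D-1\}^{4n}$ as follows:

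- An atom has $(l,D-r,l',D-r')$ in its own block and zeros elsewhere.
- A route has $(u^b,D-u^b,v^b,D-v^b)$ in block $b$.

A route contains an atom exactly when its label dominates the atom's label. Distinct routes have incomparable labels, since their coordinate sums are equal.

Let $\Gamma>1$ and $H=4n\Gamma^D$, and write $\Gamma^{\boldsymbol\sigma}=(\Gamma^{\sigma_i})_i$. Our columns in $\mathbb R^{4n}\times\mathbb R$ are

- the origin, and the $4n$ *far points* $(H\mathbf e_i,1)$;
- the point $(\Gamma^{\boldsymbol\sigma},1)$ for each atom;
- the point $(\Gamma^{\boldsymbol\sigma},2)$ for each rich route.

If $\mathbf 0\le\boldsymbol\xi\le\boldsymbol\xi'$ and $\mathbf 1^T\boldsymbol\xi'<H$, then $\boldsymbol\xi'$ is a convex combination of $\boldsymbol\xi$ and the $H\mathbf e_i$. The weights are $\kappa=(H-\mathbf 1^T\boldsymbol\xi')/(H-\mathbf 1^T\boldsymbol\xi)$ and $(\xi_i'-\kappa\xi_i)/H$. We can thus represent an atom using the origin and the far points. Likewise, we can represent a rich route using the mean of its atoms and the far points. Both representations are exact in the first $4n$ coordinates and err by at most one in the last.

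Let the remaining columns represent themselves. The atom rows have norms at most $2/(nd)$, and the route rows vanish. By (4),

$$N_p(1-\eta)\le4n+2+2^{d+1}(nd)^{1-p}. \tag{5}$$

Note that $\eta=L^{-1/p}$ does not depend on $\Gamma$.

For a rich route with label $\boldsymbol\sigma$, consider

$$\phi(\boldsymbol\xi,\tau)=2-\tau+2\sum_i\xi_i\Gamma^{-\sigma_i-1}.$$

This function equals $8n/\Gamma$ at the route and $2$ at the origin. Every far point, every other route and every atom outside this route has some $\xi_i\ge\Gamma^{\sigma_i+1}$, so $\phi\ge2$ there. Also, $\|\nabla\phi\|_2\le1+8n/\Gamma$.

Choose $\Gamma$ so large that $(2-8n/\Gamma)/(1+8n/\Gamma)>2(1-\eta)$. Every $2(1-\eta)$-cover must then include each rich route or one of its atoms. Replacing every selected route by one of its atoms and applying the claim, we obtain

$$N_0(2(1-\eta))>nd2^d/4. \tag{6}$$

Finally, take $n=\lfloor N/10\rfloor\ge2$, and let $d\ge1$ be the largest integer with $2^dd^{1-p}\le2n^p$. The right side of (5) is at most $8n+2\le N$. Maximality gives $2^d(d+1)^{1-p}>n^p$. Hence $2^dd^{1-p}>n^p/2$ and $4^d>n^p$. The right side of (6) therefore exceeds

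$$\tfrac18n^{1+p}\big(\tfrac p2\log_2n\big)^p.$$

Since $(p/2)^p\ge e^{-2/e}$, this is $\Omega(N^{1+p}(\log N)^p)$. ∎

### B. Proof of Theorem 2

Rescale so that $\lambda=1$, and put $\mathbf P=\mathbf C^T$. Throughout, $k\ge1$ and $\mathbf c_j\le\mathbf y$ for all $j$.

*Step 1) Dual description of covers:* With $\|\cdot\|_*$ the dual norm, define the convex set

$$\mathcal G=\{\mathbf g=\beta\mathbf 1-\mathbf X^T\mathbf f:\ \beta\in\mathbb R,\ \|\mathbf f\|_*\le1,\ \mathbf g\ge\mathbf 0\}.$$

Let $\mathcal G_0$ consist of its members that have a zero entry. Comparing support functions shows that

$$T\text{ is an }h\text{-cover}\iff\min_{\ell\in T}g_\ell\le h\ \text{ for all }\mathbf g\in\mathcal G_0. \tag{7}$$

Since $\mathbf P\mathbf 1=\mathbf 1$, we have $\mathbf g-\mathbf P\mathbf g=(\mathbf X\mathbf C-\mathbf X)^T\mathbf f$. Hence

$$\mathbf c_j^T\mathbf g\le g_j+1\qquad\text{for all }j\text{ and all }\mathbf g\in\mathcal G. \tag{8}$$

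In the Euclidean case, the same identity gives the following property with $\rho=1$.

(H) There is a matrix $\mathbf E$, whose rows have squared Euclidean norms at most $\rho$, such that every $\mathbf g\in\mathcal G$ satisfies $\mathbf g-\mathbf P\mathbf g=\mathbf E\mathbf b$ for some $\mathbf b$ with $\|\mathbf b\|_2\le1$.

Steps 2–6 hold in any norm, provided that (H) holds with $1\le\rho\le k$.

*Step 2) Approximate low dimensionality:* The next lemma uses a change of density of the kind familiar from the theory of summing operators [16].

**Lemma 1:** *Let $\boldsymbol\mu\ge\mathbf 0$, $m\ge1$ and $\mathbf 1^T\boldsymbol\mu\le m$. There are a subspace $\mathcal U\subseteq\mathbb R^L$ of dimension at most $12k$ and vectors $\mathbf w_\ell$ with $\sum_\ell\mu_\ell\|\mathbf w_\ell\|_2^2\le12m\rho$, such that every $\mathbf g\in\mathcal G$ has the form*

$$g_\ell=u_\ell+\mathbf w_\ell^T\mathbf b,\qquad\mathbf u\in\mathcal U,\quad\|\mathbf b\|_2\le1.$$

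*Proof:* Let $\boldsymbol\omega=\mathbf y+(k/m)\boldsymbol\mu+(k/L)\mathbf 1$ and $\mathbf D={\rm Diag}(\boldsymbol\omega)^{1/2}$. As $c_{\ell,j}\le\omega_\ell$,

$$\|\mathbf D\mathbf P\mathbf D^{-1}\|_F^2=\sum_{j,\ell}\omega_j\frac{c_{\ell,j}^2}{\omega_\ell}\le\sum_j\omega_j\le3k.$$

At most $12k$ singular values of this matrix exceed $1/2$. Thus $\mathbf P=\mathbf P_1+\mathbf P_2$ with ${\rm rank}(\mathbf P_1)\le12k$ and $\|\mathbf D\mathbf P_2\mathbf D^{-1}\|_2\le1/2$. By (H),

$$\mathbf g=(\mathbf I-\mathbf P_2)^{-1}\mathbf P_1\mathbf g+\mathbf W\mathbf b,\qquad\mathbf W=(\mathbf I-\mathbf P_2)^{-1}\mathbf E.$$

Let $\mathcal U$ be the range of $(\mathbf I-\mathbf P_2)^{-1}\mathbf P_1$, and let $\mathbf w_\ell^T$ be the rows of $\mathbf W$. We have $\|\mathbf D\mathbf W\|_F^2\le4\|\mathbf D\mathbf E\|_F^2\le12k\rho$. The lemma follows because $\boldsymbol\mu\le(m/k)\boldsymbol\omega$. ∎

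*Step 3) A net lemma:* Call $T$ *$(\boldsymbol\mu,\delta)$-bad* if there are $\mathbf g\in\mathcal G$ and $t\in\mathbb R$ such that $\boldsymbol\mu\{\mathbf g\le t\}\ge\delta$ and $g_\ell>t+\delta$ for all $\ell\in T$.

**Lemma 2:** *For each $\delta\in(0,1]$ there is a constant $A_\delta$ with the following property. Let $\boldsymbol\mu$ and $m$ be as in Lemma 1, and let $K\ge A_\delta(k+m\rho)\log(2m)$. If $\boldsymbol\nu\ge K\boldsymbol\mu$, then a $\boldsymbol\nu$-sample is $(\boldsymbol\mu,\delta)$-bad with probability at most $e^{-K\delta/20}$.*

*Proof:* We combine a perceptron counting argument, as in [17], with double sampling [12], [13]. Subsets of bad sets are bad, so we may take $\boldsymbol\nu=K\boldsymbol\mu$. Let $R^2=24m\rho/\delta$ and $I=\{\ell:\|\mathbf w_\ell\|_2\le R\}$. By Lemma 1, the indices outside $I$ have $\boldsymbol\mu$-mass at most $\delta/2$.

Let $Z$ be a multiset of $z$ indices from $I$. Given $(\mathbf g,t)$, write $\mathbf g$ as in Lemma 1 and start from $\hat{\mathbf b}=\mathbf 0$. While some $\ell\in Z$ has $|\mathbf w_\ell^T(\mathbf b-\hat{\mathbf b})|>\delta/2$, add $\pm\delta\mathbf w_\ell/(2R^2)$ to $\hat{\mathbf b}$, with the sign of that inner product. Each update lowers $\|\mathbf b-\hat{\mathbf b}\|_2^2$ by at least $\delta^2/(4R^2)$. So there are at most $s=\lfloor96m\rho/\delta^3\rfloor$ updates, and at most $\binom{2z+s}s$ possible results $\hat{\mathbf b}$. The multiset

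$$F=\{\ell\in Z:\ u_\ell+\mathbf w_\ell^T\hat{\mathbf b}\le t+\delta/2\}$$

contains every element of $Z$ with $g_\ell\le t$, and none with $g_\ell>t+\delta$.

For fixed $\hat{\mathbf b}$, each such $F$ is the nonpositivity set of a function from a fixed linear space of dimension at most $d=\lfloor12k\rfloor+2$. These sets have VC dimension at most $d$. By Sauer's lemma [18], there are at most $\sum_{i\le d}\binom zi\le\binom{z+d}d$ of them. For $0<\theta\le1$, we have $\binom{a+s}s\le\theta^{-s}(1+\theta)^{a+s}\le(2/\theta)^se^{\theta a}$. Hence all the $F$ belong to a family $\mathcal F(Z)$, determined by $Z$, with

$$|\mathcal F(Z)|\le(2/\theta)^{s+d}e^{3\theta z}. \tag{9}$$

Realize $T\cap I$ as the support of a multiset $Z_1$ with independent Poisson multiplicities of means $K\mu_\ell$, $\ell\in I$. Let $Z_2$ be a copy of $Z_1$ independent of $T$, and let $Z$ be their union with multiplicities added.

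Suppose that $T$ is bad, and fix a witness $(\mathbf g,t)$. The number of elements of $Z_2$ with $g_\ell\le t$ is Poisson with mean at least $K\delta/2$, which we may assume is at least $8$. By Chebyshev's inequality, this number is at least $K\delta/4$ with probability at least $1/2$. In that event, some $F\in\mathcal F(Z)$ with $|F|\ge K\delta/4$ lies entirely in $Z_2$.

Given $Z$, its elements are assigned to $Z_1$ or $Z_2$ by independent fair coins. Also, $|Z|$ is Poisson with mean at most $2Km$, so $\mathbb Ee^{3\theta|Z|}\le e^{12Km\theta}$ for $\theta\le1/3$. Taking $\theta=\delta/(200m)$ in (9) yields

$$\Pr(T\text{ is bad})\le2\cdot2^{-K\delta/4}\,\mathbb E|\mathcal F(Z)|\le2(400m/\delta)^{s+d}e^{-K\delta/10}.$$

Since $s+d=O_\delta(k+m\rho)$, the lemma follows for large $A_\delta$. ∎

*Step 4) Case (i):* For $\mathbf g\ge\mathbf 0$, $0<a\le3$ and $0<\delta\le1/4$, Markov's inequality gives

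$$\mathbf c_j^T\mathbf g\le a\ \Longrightarrow\ \mathbf c_j\{\mathbf g\le a+4\delta\}\ge\delta. \tag{10}$$

Put $\delta=\min\{(h-1)/5,1/4\}$. Let $\mathbf g\in\mathcal G_0$ with $g_j=0$. By (8), (10) and $\mathbf c_j\le\mathbf y$, we have $\mathbf y\{\mathbf g\le1+4\delta\}\ge\delta$. By (7), every set that is not $(\mathbf y,\delta)$-bad is therefore an $h$-cover.

Apply Lemma 2 with $\boldsymbol\mu=\mathbf y$ and $m=k$. For large $B_h$, a $B_h\rho k\log(2k)\mathbf y$-sample is an $h$-cover with probability at least $3/4$. With $\rho=1$, this is case (i).

For any $\rho\le k$, this sample has expected size $O_h(k^4)$. Consequently,

$$\text{for every }h>1\text{ there is an }h\text{-cover of size }O_h(k^4). \tag{11}$$

The next two steps use such a cover only in the analysis, to limit a union bound.

*Step 5) Case (ii):* Put $\delta=\min\{(h-2)/6,1/4\}$, and fix a $(1+\delta)$-cover $J$ from (11). For each $j\in J$, apply Lemma 2 with $\boldsymbol\mu=\mathbf c_j$, $m=1$ and $K=B_hk$. For large $B_h$, the probability that $T$ is $(\mathbf c_j,\delta)$-bad for some $j\in J$ is at most $|J|e^{-B_hk\delta/20}\le1/4$.

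Suppose that this does not happen, and let $\mathbf g\in\mathcal G_0$. Some $j\in J$ has $g_j\le1+\delta$, so $\mathbf c_j^T\mathbf g\le2+\delta$. By (10), $\mathbf c_j\{\mathbf g\le2+5\delta\}\ge\delta$. Thus $\min_{\ell\in T}g_\ell\le2+6\delta\le h$.

*Step 6) Case (iii):* Fix a $2$-cover $J$ from (11). By (7) and (8), every $\mathbf g\in\mathcal G_0$ belongs to one of the convex sets

$$\mathcal G^{(j)}=\{\mathbf g\in\mathcal G:\mathbf c_j^T\mathbf g\le3\},\qquad j\in J.$$

Say that $T$ *fails at $j$* if some $\mathbf g\in\mathcal G^{(j)}$ exceeds $h$ on all of $T$. Let $q_j$ be the probability of this event, and put $K_0=B\log(2k)$. It suffices to show that $q_j\le e^{-K_0/80}$, since then $\sum_{j\in J}q_j\le1/4$ for large $B$.

First suppose that the entries of $\mathbf c_j$ not exceeding $1/k$ sum to at least $1/2$. Let $\boldsymbol\mu$ keep these entries and set the others to zero. Then $\boldsymbol\nu\ge K\boldsymbol\mu$ with $K=K_0+Bk/h$.

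Draw $r=\lfloor h/13\rfloor\ge h/26$ independent copies of $T$. If all of them fail at $j$, let $\bar{\mathbf g}\in\mathcal G^{(j)}$ be the average of their witnesses. The witnesses are nonnegative, so $\bar{\mathbf g}$ exceeds $h/r\ge13$ on the union of the copies. On the other hand, Markov's inequality gives $\boldsymbol\mu\{\bar{\mathbf g}\le12\}\ge1/2-1/4$. The union is therefore $(\boldsymbol\mu,1/4)$-bad. It is an $r\boldsymbol\nu$-sample, and $rK\ge Bk/26$. For large $B$, Lemma 2 with $m=1$ gives $q_j^r\le e^{-rK/80}$, and hence $q_j\le e^{-K_0/80}$.

Otherwise, the set $I_j=\{\ell:c_{\ell,j}>1/k\}$ carries at least half of the mass of $\mathbf c_j$. On this set, $\nu_\ell\ge K_0c_{\ell,j}+B/h$. Failure at $j$ implies $\sum_{\ell\in T\cap I_j}c_{\ell,j}\le3/h$. We bound the probability of this event using

$$1-(1-e^{-a})(1-e^{-b})\le e^{-\min\{a,b,ab\}/4},\qquad a,b\ge0. \tag{12}$$

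If $\min\{a,b\}\le1$, then (12) follows from $1-e^{-x}\ge\frac12\min\{1,x\}$. If $\min\{a,b\}>1$, it follows because the left side is at most $2e^{-\min\{a,b\}}$.

Take $\theta=hK_0/30$, $a=\nu_\ell$ and $b=\theta c_{\ell,j}$ for $\ell\in I_j$. When $h,B\ge30$, each of $a$, $b$ and $ab$ is at least $K_0c_{\ell,j}$. The left side of (12) equals $\mathbb E\exp(-\theta c_{\ell,j}1_{\{\ell\in T\}})$. By independence and Markov's inequality,

$$q_j\le e^{3\theta/h}\prod_{\ell\in I_j}e^{-K_0c_{\ell,j}/4}\le e^{K_0/10-K_0/8}=e^{-K_0/40}.$$

*Step 7) Arbitrary norms:* We apply the preceding steps to $\mathbf X'=\mathbf X\mathbf C$. The same $\mathbf C$ is feasible for $\mathbf X'$, because $\mathbf x_j'-\mathbf X'\mathbf c_j=(\mathbf X-\mathbf X\mathbf C)\mathbf c_j$. For $\mathbf g=\beta\mathbf 1-\mathbf X'^T\mathbf f$ with $\|\mathbf f\|_*\le1$, we have

$$\mathbf g-\mathbf P\mathbf g=\mathbf P\mathbf r,\qquad\mathbf r=(\mathbf X\mathbf C-\mathbf X)^T\mathbf f,\qquad\|\mathbf r\|_\infty\le1.$$

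Set $E_{j,\ell}=c_{\ell,j}\sqrt{k/y_\ell}$, or zero if $y_\ell=0$, and set $b_\ell=r_\ell\sqrt{y_\ell/k}$. Then $\mathbf P\mathbf r=\mathbf E\mathbf b$, $\|\mathbf b\|_2\le1$ and $\sum_\ell E_{j,\ell}^2\le k$. So (H) holds with $\rho=k$, and Steps 5 and 6 yield $h$-covers of $\mathbf X'$. These are $(h+2)$-covers of $\mathbf X$, since $\|\mathbf x_\ell-\mathbf x_\ell'\|\le1$ for all $\ell$. ∎

### C. Proofs of Corollary 1 and Proposition 1

For Corollary 1, let $\mathcal K=\{\mathbf X\mathbf c:\mathbf 0\le\mathbf c\le\boldsymbol\pi/\varepsilon,\ \mathbf 1^T\mathbf c=1\}$. For a unit vector $\mathbf f$, conditioning $\boldsymbol\pi$ on the corresponding cap gives a point $\mathbf x\in\mathcal K$ with $\mathbf f^T\mathbf x\ge\max_j\mathbf f^T\mathbf x_j-\lambda$. By separation, every column is within $\lambda$ of $\mathcal K$. Hence some $\mathbf C\in\mathcal C(\lambda)$ has $\mathbf y\le\boldsymbol\pi/\varepsilon$, and so $k\mathbf y\le\boldsymbol\pi/\varepsilon^2$. Theorem 2(ii) now applies, since supersets of covers are covers.

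For optimality, use the example in Step 3 of Section IV-A with $p=1$, so that $k\le3n$. By (8) and Markov's inequality, $\boldsymbol\pi=\mathbf y/k$ gives mass at least $\varepsilon=1/(6n)$ to every cap of width $2$. For $n>2h$, every $2h$-cover has at least $n^2/(4h)=\Omega(\varepsilon^{-2}/h)$ elements. ∎

For Proposition 1, let $R=n^{1/p}$ and choose an integer $m>h^2nR^2$. Take the columns $\mathbf 0,R\mathbf e_1,\ldots,R\mathbf e_n$, together with $m$ copies of each $\mathbf e_i$. Represent $\mathbf e_i$ exactly using $\mathbf 0$ and $R\mathbf e_i$, and represent the other columns by $\mathbf 0$. Then $\|\mathbf C\|_{\infty,p}^p=1+nR^{-p}=2$, and the squared residual is $nR^2$. If $\mathbf C'$ has fewer than $n$ nonzero rows, some row of $\mathbf X\mathbf C'$ vanishes, so its squared residual is at least $m$. ∎

## V. Conclusion

We determined how well the self-dictionary $l_\infty/l_p$ surrogate predicts the number of columns needed to represent arbitrary data. For every fixed enlargement of the tolerance, the worst-case exponent is $1+p$, and an extra factor $(\log N)^p$ is present exactly when the enlargement is at most two. Two points remain open. We have not optimized the constants as $h$ decreases to $1$ or to $2$. Also, for $h>(N/\log N)^p$, the two sides of (3) can differ by a factor of order $(\log N)^p$.

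## References

[1] E. Esser, M. Möller, S. Osher, G. Sapiro, and J. Xin, "A convex model for nonnegative matrix factorization and dimensionality reduction on physical space," *IEEE Trans. Image Process.*, vol. 21, no. 7, pp. 3239–3252, 2012.

[2] E. Elhamifar, G. Sapiro, and R. Vidal, "See all by looking at a few: Sparse modeling for finding representative objects," in *Proc. IEEE CVPR*, 2012, pp. 1600–1607.

[3] X. Fu, W.-K. Ma, T.-H. Chan, and J. M. Bioucas-Dias, "Self-dictionary sparse regression for hyperspectral unmixing: Greedy pursuit and pure pixel search are related," *IEEE J. Sel. Topics Signal Process.*, vol. 9, no. 6, pp. 1128–1141, 2015.

[4] X. Fu and W.-K. Ma, "Robustness analysis of structured matrix factorization via self-dictionary mixed-norm optimization," *IEEE Signal Process. Lett.*, vol. 23, no. 1, pp. 60–64, 2016.

[5] N. Gillis and R. Luce, "Robust near-separable nonnegative matrix factorization using linear optimization," *J. Mach. Learn. Res.*, vol. 15, pp. 1249–1280, 2014.

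[6] T. Mizutani, "Refinement of Hottopixx method for nonnegative matrix factorization under noisy separability," arXiv:2109.02863, 2021.

[7] T. Nguyen, X. Fu, and R. Wu, "Memory-efficient convex optimization for self-dictionary separable nonnegative matrix factorization: A Frank-Wolfe approach," arXiv:2109.11135, 2021.

[8] J. Pan, V. Leplat, M. Ng, and N. Gillis, "A provably-correct and robust convex model for smooth separable NMF," arXiv:2511.07109, 2025.

[9] M. McCarver and J. Qin, "Separable nonnegative matrix factorization using powered ratio-of-norms regularization," arXiv:2608.28799, 2026.

[10] A. Blum, S. Har-Peled, and B. Raichel, "Sparse approximation via generating point sets," in *Proc. ACM-SIAM SODA*, 2016; arXiv:1507.02574.

[11] G. Van Buskirk, B. Raichel, and N. Ruozzi, "Sparse approximate conic hulls," in *Advances in Neural Information Processing Systems*, 2017, pp. 2534–2544.

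[12] V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory Probab. Appl.*, vol. 16, pp. 264–280, 1971.

[13] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete Comput. Geom.*, vol. 2, pp. 127–151, 1987.

[14] J. Pach and G. Tardos, "Tight lower bounds for the size of epsilon-nets," *J. Amer. Math. Soc.*, vol. 26, pp. 645–658, 2013.

[15] A. Kupavskii, N. H. Mustafa, and J. Pach, "New lower bounds for ε-nets," in *Proc. Symp. Computational Geometry*, 2016.

[16] A. Pietsch, *Eigenvalues and s-Numbers*. Cambridge, U.K.: Cambridge Univ. Press, 1987.

[17] T. Zhang, "Covering number bounds of certain regularized linear function classes," *J. Mach. Learn. Res.*, vol. 2, pp. 527–550, 2002.

[18] N. Sauer, "On the density of families of sets," *J. Combin. Theory Ser. A*, vol. 13, pp. 145–147, 1972.
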